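\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left| #1\right|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{model}{Model}

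\title{Posterior contraction rates for graph Laplacian priors under rough designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regression priors built on the first eigenvectors of a graph Laplacian reach the minimax rate over $s$-H\"older functions, up to logarithms, when the density of the covariates has $s-1$ derivatives. The minimax rate itself needs no smoothness of the design. We ask whether the method really needs it, and whether another choice of eigenvectors can do without it. Both answers are positive. For every non-integer $\gamma>0$ we construct a $\gamma$-H\"older design density and an analytic regression function for which the usual priors contract no faster than the minimax rate for smoothness $1+\gamma$, up to a logarithm. On the random geometric graph, neither a larger bandwidth nor more eigenvectors remove this barrier. We then show that it disappears when the weights are Gaussian and the series is continued to within a polynomially small distance of the edge of the spectrum, which multiplies the number of terms by at most a power of $\ln n$. The resulting prior adapts to every smoothness $s>0$ and to the intrinsic dimension. It does so at the labelled points of any design of finite box dimension, and at the unlabelled points and in integrated $L^2$ norm when the design has a density bounded above and below on a smooth manifold. The proof rests on a Jackson inequality for graph Laplacian eigenvectors that holds for every finite point cloud.
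\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Our setting is regression with partly labelled covariates.

\begin{model}\label{model}
We observe $\Xbb^n$, which consists of a set $\XX_N=\{X_1,\ldots,X_N\}\subset\RR^D$ and of the responses
\[
Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\ldots,n.
\]
Here $n\le N\le n^B$ for a fixed $B\geq 1$, and the $\varepsilon_i$ are i.i.d.\ centred Gaussian variables of known variance $\sigma^2>0$, independent of the covariates. Unless stated otherwise, the $X_i$ are i.i.d.\ from a law $\mu_0$ with density $p_0$ on a compact $d$-dimensional submanifold $\MM$.
\end{model}

When $\MM$ is unknown, a basis can be learned from the covariates. For a bandwidth $h>0$ let $K_h(x,y)=\eta(\norm{x-y}/h)$, where $\eta=\mathbf 1_{[0,1)}$ (\emph{geometric weights}, which give the random geometric graph) or $\eta(t)=e^{-t^2}$ (\emph{Gaussian weights}). With all sums over $\XX_N$, put
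\[
q_x=\sum_yK_h(x,y),\qquad \vol=\sum_xq_x,\qquad \nu_x=\frac{q_x}{\vol},\qquad Pf(x)=\frac1{q_x}\sum_yK_h(x,y)f(y).
\]
The graph Laplacian $\LL=h^{-2}(I-P)$ is self-adjoint in $L^2(\nu)$. Let $0=\lambda_1\le\dots\le\lambda_N\le 2h^{-2}$ be its eigenvalues, let $(u_j)$ be an orthonormal eigenbasis, chosen as a function of $h$ and of the unordered set $\XX_N$, and let $V_J^h=\Span\{u_1,\ldots,u_J\}$. We study priors $\Pi$ of the form
\begin{equation}\label{eq:prior}
f=\sum_{j=1}^JZ_ju_j,\qquad (h,J)\sim\pi,\qquad Z_j\overset{i.i.d.}{\sim}\Psi,
\end{equation}
where $\Psi$ is a positive continuous density.

Graph based Bayesian regression is analysed in \cite{SY22,DWW22}, among others. Rosa and Rousseau \cite{RR25} proved that priors of the form \eqref{eq:prior} contract at the labelled points at the rate $n^{-s/(2s+d)}$, up to logarithms, for $f_0\in\CC^s$ and any $s>0$. Rosa \cite[Section 3.4]{Ros25} extended this to the unlabelled points without the earlier restriction $s>d/2$, for geometric weights and the tuning
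\begin{equation}\label{eq:tuning}
h=J^{-1/d}(\ln n)^{-\tau/d}.
\end{equation}
For $s>1$ the approximation theory of \cite{RR25} assumes $p_0\in\CC^{s-1}$, and so do the frequentist results on Laplacian eigenmaps in \cite{GBT23,SBP24}. The statements in \cite{Ros25} adopt the setting of \cite{RR25}, but the only condition on the density that they display is $p_-\le p_0\le p_+$. This raises the question of what is true under these bounds alone. They are enough for local polynomial estimators \cite{Sto82}. Gaussian kernel methods in the ambient space need even less, at least after clipping \cite{HS21,TWCD24}, and the spectral fluctuations of graph Laplacians can also be controlled under weak assumptions on the design \cite{Div26}. On the other hand, the continuum limit of $\LL$ is a multiple of $-\Delta-2\nabla\ln p_0\cdot\nabla$ \cite{HAL07}, whose eigenfunctions are only one derivative smoother than $p_0$. We know of no lower bound showing that smoothness of $p_0$ is needed, and of no published result giving optimal rates for \eqref{eq:prior}, for all $s$, without it.\\

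We prove both. Theorem \ref{thm:approx} finds, for an explicit $p_0\in\CC^\gamma$ and an analytic $f_0$, the exact order of the distance from $f_0$ to $V^h_J$. For geometric weights this order stays the same from $J\asymp h^{-d}$ up to $J\asymp N$. Theorem \ref{thm:lower} deduces that the posterior behaves as if $f_0$ had only $1+\gamma$ derivatives. In the other direction, Theorem \ref{thm:jackson} shows that with Gaussian weights the eigenvectors satisfying $h^2\lambda_j\le1-N^{-3}$ approximate smooth functions to every order, on any point cloud, and that there are few of them. Theorem \ref{thm:upper} turns this into adaptive contraction rates with no smoothness assumption on $p_0$.\\

Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:upper} the upper bounds. Each begins with an approximation theorem and then applies it to the priors \eqref{eq:prior}. Section \ref{sec:discussion} discusses the limits of the results. Full proofs are in the Appendix.\\

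\textbf{Notations:} We write $\norm f_n^2=n^{-1}\sum_{i\le n}f(X_i)^2$ and $\norm f_N^2=N^{-1}\sum_{i\le N}f(X_i)^2$. The norm and inner product of $L^2(\nu)$ are $\norm\cdot_\nu$ and $\inner{\cdot,\cdot}_\nu$, and
\[
\Ecal(v)=\inner{v,(I-P)v}_\nu=\frac1{2\vol}\sum_{x,y}K_h(x,y)(v(x)-v(y))^2 .
\]
The space $\CC^s$ consists of the functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being H\"older with exponent $s-\lceil s\rceil+1$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line and never depend on $n,N,h,J$ or on the frequency $m$ introduced below.

\section{Saturation under rough designs}\label{sec:lower}

In this section $\MM\subset\RR^{2d}$ is the product of $d$ unit circles, with angular coordinates $x_1,\ldots,x_d$, and densities are taken with respect to the uniform probability measure. We use
\begin{equation}\label{eq:example}
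f_0(x)=\cos x_1,\qquad p_0(x)=1+2a\sum_{k\ge k_0}\xi_k^{-\gamma}\cos(\xi_kx_1),\qquad \xi_k=\lceil b^k\rceil,
\end{equation}
where $\gamma>0$ is not an integer and $b>1$. The function $f_0$ is one of the ambient coordinates. The density is a Weierstrass series and belongs to $\CC^\gamma$. Neither depends on $n$. Bandwidths range over an arbitrary deterministic set $\HH_n$ with at most $n^B$ elements.

\subsection{General theorem}

Let $m_{h,J}=\min(h^{-1},J^{1/d})$.

\begin{theorem}\label{thm:approx}
Consider geometric weights, or Gaussian weights together with a fixed $\theta\in(0,1)$. One can choose $a,b,k_0$ in \eqref{eq:example}, with $1/2\le p_0\le3/2$, and $c_*>0$, so that with probability tending to one
\[
\inf_{f\in V_J^h}\norm{f-f_0}_N\asymp m_{h,J}^{-1-\gamma}
\]
simultaneously for all $h\in\HH_n$ and $J\geq 1$ such that $h\le c_*$, $Nh^d\ge m_{h,J}^{2\gamma}\ln^4n$ and
\[
\begin{cases}
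J\le c_*N&\text{for geometric weights},\\
h^2\lambda_J\le\theta\ \text{ or }\ Jh^d\le c_*&\text{for Gaussian weights}.
\end{cases}
\]
\end{theorem}

For $J\ll h^{-d}$ this is the order suggested by the continuum limit. That limit says nothing about $h^{-d}\ll J\le c_*N$, where the mechanism is different. The Fourier transform of the indicator of a ball takes negative values. The oscillations of $p_0$ at the corresponding frequencies give $f_0$ a component of size $h^{1+\gamma}$ on eigenvectors with $\lambda_j>h^{-2}$, and a positive proportion of all $N$ eigenvectors come before these.

The proof compares two powers of the filter $\LL(\LL+m^2)^{-1}$ applied to $f_0$. We compute them for the population operator by an expansion in $a$. We then pass to the graph through a multiscale Poincar\'e inequality, a tool from stochastic homogenisation \cite{AKM19} that has been used for graph Laplacians in \cite{GLV25}.

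\subsection{Application to sieve priors}

Set
\[
J_n=n^{\frac d{2(1+\gamma)+d}},\qquad \underline\varepsilon_n=n^{-\frac{1+\gamma}{2(1+\gamma)+d}}=J_n^{-(1+\gamma)/d}=\sqrt{J_n/n}.
\]

\begin{theorem}\label{thm:lower}
Take $f_0,p_0,c_*$ as in Theorem \ref{thm:approx}. Let $\pi$ be any distribution on $\HH_n\times\{1,\ldots,N\}$, possibly depending on $n$, such that every pair in its support with $J\le J_n$ satisfies
\begin{equation}\label{eq:range}
h\le c_*,\qquad Nh^d\ge J_n^{2\gamma/d}\ln^4n,
\end{equation}
and also $Jh^d\le c_*$ if the weights are Gaussian. Then for some $c>0$ the prior \eqref{eq:prior} satisfies
\[
\EE_0\Pi\left[\norm{f-f_0}_N\le c\,\underline\varepsilon_n/\ln n\,\middle|\,\Xbb^n\right]\to0 .
\]
\end{theorem}

Models with $J\le J_n$ are too far from $f_0$ by Theorem \ref{thm:approx}. In larger models a volume argument shows that the posterior is too spread out.

\begin{corollary}\label{cor}
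The conclusion of Theorem \ref{thm:lower} holds for the tuning \eqref{eq:tuning}, for both kinds of weights, every $\tau>0$, and every deterministic or random choice of $J$.
\end{corollary}

\begin{proof}
There are at most $N$ bandwidths, and $h^d\le Jh^d=\ln^{-\tau}n\to0$. For $J\le J_n$ we have $Nh^d\ge n/(J_n\ln^\tau n)=J_n^{(2\gamma+2)/d}/\ln^\tau n$.
\end{proof}

The upper bounds of \cite{RR25,Ros25}, applied with smoothness $1+\gamma$, match this up to logarithms. The worst case rate of those priors over $f_0\in\CC^s$ and $p_0\in\CC^\gamma$ is therefore governed by $\min(s,1+\gamma)$. In particular, for $s>1$ the hypothesis $p_0\in\CC^{s-1}$ of \cite{RR25} cannot be lowered to any smaller H\"older exponent, and it has to be read into the statements of \cite[Section 3.4]{Ros25}. Letting $\gamma\downarrow0$ shows that the bounds $p_-\le p_0\le p_+$ alone guarantee no exponent better than $1/(2+d)$, even for analytic $f_0$.

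\section{Priors reaching the edge of the spectrum}\label{sec:upper}

In this section the weights are Gaussian. Then $P$ is positive semidefinite, so $h^2\lambda_j\le1$ for all $j$. By Theorem \ref{thm:approx}, cutting the series at any fixed level $\theta<1$ leads to saturation. We let the level tend to $1$.

\subsection{General theorem}

Let $\NN(h)$ be the number of half-open cubes of the grid $h\ZZ^D$ that meet $\XX_N$. The next result is deterministic.

\begin{theorem}\label{thm:jackson}
Let $\XX_N\subset\RR^D$ be any set of $N$ points, let $0<h\le1$ and $0<\mu<1$, and put $J=\#\{j:h^2\lambda_j\le1-\mu\}$. Then
\begin{equation}\label{eq:dim}
J\le C\,\NN(h)\ln^D(e/\mu),
\end{equation}
and for every $s>0$ and $f\in\CC^s(\RR^D)$ there is $f^*\in V_J^h$ such that
\begin{align}
\norm{f-f^*}_\nu&\le C\norm f_{\CC^s}\left(h^s+\sqrt\mu\right),\label{eq:jack2}\\
\max_{\XX_N}\abs{f-f^*}&\le C\norm f_{\CC^s}\left(h^s\ln^{s/2}(eN)+N\sqrt\mu\right).\label{eq:jackinf}
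\end{align}
The constants depend only on $s$ and $D$.
\end{theorem}

The bound \eqref{eq:dim} is a degree-normalised version of the measure-free eigenvalue bounds for smooth kernels in \cite{Bel18,HS21}. The obstacle in \eqref{eq:jack2} is the degree $q$, which carries the roughness of the design at scale $h$. To approximate $f$ by eigenvectors of $P$, one has to approximate the product $qf$ in the reproducing kernel Hilbert space (RKHS) of $K_h$. We write $qf=\sum_yf\,K_h(\cdot,y)$ and replace $f$ in each term by its Taylor polynomial at $y$. A polynomial times a Gaussian is a combination of derivatives of that Gaussian, so each term lies in the RKHS. No regularity of $q$ is used.

\subsection{Application to sieve priors}

In \eqref{eq:prior} we now take
\begin{equation}\label{eq:newprior}
h\in\{2^{-l}:0\le l\le\ln^2n\},\qquad J=J_h:=\#\{j:h^2\lambda_j\le1-N^{-3}\},\qquad \pi(h)\propto e^{-J_h}.
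\end{equation}
This uses neither $s$ nor $d$. Since $P$ is invertible on $V^h_{J_h}$, each $f$ in this space equals $Pw$ for a unique $w\in V^h_{J_h}$. The formula defining $Pw(x)$ makes sense for all $x\in\RR^D$, and we use it to extend $f$ (the Nystr\"om extension).

\begin{theorem}\label{thm:upper}
Let $\Pi$ be given by \eqref{eq:prior} and \eqref{eq:newprior}, let $s>0$, and put $\varepsilon_n=n^{-\frac s{2s+d}}(\ln n)^{\max(s,D+1)/2}$.
\begin{enumerate}
\item Suppose that the design is deterministic, that $\NN(h)\le Ch^{-d}$ for all $h\le1$ and some real $d>0$, and that $f_0\in\CC^s(\RR^D)$. Then for $M$ large enough
\[
\EE_0\Pi\left[\norm{f-f_0}_n>M\varepsilon_n\,\middle|\,\Xbb^n\right]\to0.
\]
\item Suppose that $\MM$ is a compact $\CC^\infty$ submanifold of dimension $d$ without boundary, that $p_0$ is measurable with $0<p_-\le p_0\le p_+<\infty$, and that $f_0\in\CC^s(\MM)$. Then for $M$ large enough
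\[
\EE_0\Pi\left[\norm{f-f_0}_N+\norm{f-f_0}_{L^2(\mu_0)}>M\varepsilon_n\,\middle|\,\Xbb^n\right]\to0.
\]
\end{enumerate}
\end{theorem}

As in \cite{Ros25}, the second statement involves no clipping, no known bound on $f_0$ and no condition $s>d/2$. It also allows $N=n$. For the pair \eqref{eq:example} it gives the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$, whereas the tuning \eqref{eq:tuning} cannot do better than $\underline\varepsilon_n/\ln n$.

The first statement follows from Theorem \ref{thm:jackson} by the usual prior mass argument \cite{GV17}. For the second, the heat kernel bound on $\sum_{j\le J}u_j^2$ used in \cite{Ros25} does not reach the edge of the spectrum. We replace it by a local sampling inequality, of the kind used in scattered data approximation \cite{Wen04}, applied to the Nystr\"om extension.

\section{Discussion}\label{sec:discussion}

A truncation is usually chosen so that the retained graph eigenvectors approximate eigenfunctions of a differential operator. Our results show that in this range the basis inherits the roughness of the design, and that the loss can be repaired by eigenvectors from beyond it. With Gaussian weights these come next in the ordering, and there are at most a power of $\ln n$ times more of them. With geometric weights some of them have index of order $N$.

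The lower bound is proved on the flat torus, and it leaves out very sparse graphs: \eqref{eq:range} asks for degrees at least of order $J_n^{2\gamma/d}\ln^4n$. This is an arbitrarily small power of $n$ when $\gamma$ is small, and it covers \eqref{eq:tuning} for every $\gamma$. It does not cover every bandwidth above the connectivity threshold. We have not tried to optimise the logarithms in Theorem \ref{thm:upper}, whose power depends on the ambient dimension. Finally, it would be useful to know which other positive definite weights satisfy a version of Theorem \ref{thm:jackson}.

\begin{thebibliography}{TWCD24}
\bibitem[AKM19]{AKM19} S. Armstrong, T. Kuusi and J.-C. Mourrat. \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}. Springer, 2019.
\bibitem[Bel18]{Bel18} M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}, 2018.
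\bibitem[Div26]{Div26} V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
\bibitem[DWW22]{DWW22} D. Dunson, H.-T. Wu and N. Wu. Graph based Gaussian processes on restricted domains. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem[GBT23]{GBT23} A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighbourhood graphs. \emph{Inf. Inference} 12, 2023.
\bibitem[GLV25]{GLV25} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. Preprint, 2025.
\bibitem[GV17]{GV17} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem[HAL07]{HAL07} M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.} 8, 2007.
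\bibitem[HS21]{HS21} T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem[Ros25]{Ros25} P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.
\bibitem[RR25]{RR25} P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. \emph{J. Mach. Learn. Res.} 26, 2025.
\bibitem[SBP24]{SBP24} Z. Shi, K. Balasubramanian and W. Polonik. Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. \emph{AISTATS}, 2024.
\bibitem[Sto82]{Sto82} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem[SY22]{SY22} D. Sanz-Alonso and R. Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. \emph{J. Mach. Learn. Res.} 23, 2022.
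\bibitem[TWCD24]{TWCD24} T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. Preprint, 2024.
\bibitem[Wen04]{Wen04} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\end{thebibliography}

\section{Appendix}

An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-3B})$, uniformly in the parameters. Any $O(n^{2B})$ such events hold together with probability tending to one.

\subsection{Some results on random graphs over the torus}

Here $\MM$ is the torus of Section \ref{sec:lower}, $1/2\le p_0\le3/2$, $h$ is below a small constant, and $Nh^d\ge\ln^4n$. We put
\[
\delta=\sqrt{\ln n/(Nh^d)}.
\]
The Euclidean distance on $\MM$ is comparable to the flat distance in angular coordinates. In these coordinates, consider the nested dyadic partitions into cubes of sides $\ell_i=2^i\ell_0\le2\pi$. We take $\ell_0\asymp h$ small enough that two points in equal or adjacent cubes of generation $0$ are at distance less than $h$. Let $M_i$ be the conditional expectation under $\nu$ given the partition of generation $i$.

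\begin{lemma}\label{lem:graph}
The following hold w.h.p.
\begin{enumerate}
\item Each cube of generation $i$ contains $\asymp N\ell_i^d$ points, $q_x\asymp Nh^d$, and $\max q\le4\min q$.
\item $\norm{v-M_iv}_\nu\le C(\ell_i/h)\,\Ecal(v)^{1/2}$ for all $v$ and $i$.
\item $\lambda_J\le CJ^{2/d}$ for $J\le N$, and $\lambda_{J+1}\ge c\,m_{h,J}^2$ for $J<N$.
\item For geometric weights, $\lambda_J\le h^{-2}$ whenever $J\le cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point 1 follows from Bernstein's inequality and a union bound, since the counts and the degrees equal their (conditional) means up to a factor $1+o(1)$. The rest is deterministic given point 1.

Let $\bar v_Q$ be the unweighted mean of $v$ on a cube $Q$ of generation $0$. Weights between equal or adjacent cubes are at least $e^{-1}$, and $\vol\asymp N^2h^d$. Hence
\[
\Ecal(v)\gtrsim\frac1N\sum_Q\sum_{x\in Q}(v(x)-\bar v_Q)^2+h^d\sum_{Q,Q'\text{ adjacent}}(\bar v_Q-\bar v_{Q'})^2 .
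\]
The grid $\{1,\ldots,2^i\}^d$ has Poincar\'e constant $O(4^i)$. Applying this inside each cube of generation $i$ gives point 2.

The finest generation with at most $J$ cubes has $\ell_i\asymp1/m_{h,J}$. On the subspace $\{M_iv=0\}$, of codimension at most $J$, point 2 gives $h^{-2}\Ecal(v)\ge c\ell_i^{-2}\norm v_\nu^2$. This bounds $\lambda_{J+1}$ from below.

The upper bound on $\lambda_J$ is trivial if $J^{1/d}h\ge c$. Otherwise take a generation $i\ge2$ with between $J$ and $2^dJ$ cubes, and let $v=\sum_Qz_Q\,\ell_i^{-1}\dist(\cdot,Q^c)$. Writing $Q(x)$ for the cube containing $x$, we have
\[
\abs{v(x)-v(y)}\le\ell_i^{-1}\norm{x-y}\left(|z_{Q(x)}|+|z_{Q(y)}|\right).
\]
Point 1 gives $\sum_yK_h(x,y)\norm{x-y}^2\le Ch^2q_x$. Therefore $h^{-2}\Ecal(v)\le C\ell_i^{-2}\sum_Qz_Q^2\nu(Q)\le C\ell_i^{-2}\norm v_\nu^2$, which proves point 3.

For point 4, keep the cubes of generation $0$ whose indices are all multiples of a fixed power of two, large enough that the kept cubes are at mutual distance at least $h$. They contain at least $cN$ points. On these points the matrix $K_h$ is block diagonal and every block consists of ones. Thus $\inner{v,Pv}_\nu\ge0$ on a subspace of dimension at least $cN$, and the min-max principle concludes.
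\end{proof}

\begin{lemma}\label{lem:double}
Let $F$ be deterministic with $\abs{F(x,y)}\le\chi(x)e^{-\norm{x-y}/h}$, where $0\le\chi\le1$ and $\int\chi\,d\mu_0\le V$ for some $V\ge ch^d$. For every $H$ there is $C$ such that, with probability $1-O(n^{-H})$,
\[
\Big|\sum_{x,y\in\XX_N}F(x,y)-N^2\iint F\,d\mu_0\,d\mu_0\Big|\le C\delta N^2h^dV.
\]
\end{lemma}

\begin{proof}
Let $\bar F(x)=\int F(x,y)\mu_0(dy)$, so that $|\bar F|\le Ch^d\chi$. Bernstein's inequality, conditionally on $X_i$, gives $|\sum_jF(X_i,X_j)-N\bar F(X_i)|\le C\delta Nh^d\chi(X_i)$ for all $i$. A second application gives $\sum_i\chi(X_i)\le CNV$ and
\[
\Big|\sum_i\bar F(X_i)-N\int\bar F\,d\mu_0\Big|\le Ch^d\sqrt{NV\ln n}\le C\delta Nh^dV.\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}

For geometric weights we set $\theta=1$. Let $\zeta\in(-\pi,\pi]$ be the first angle of a random point of $\MM$ with density proportional to $K_h(0,\cdot)$. Its law is symmetric. On functions of $x_1$ alone, define
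\[
Gv(x_1)=\EE\,v(x_1+\zeta),\qquad \bar Pv=\frac{G(p_0v)}{Gp_0}.
\]
The Markov operator $\bar P$ is the population version of $P$. For $1\le m\le\sqrt\theta/h$ put
\[
\rho=(mh)^2,\qquad \bar T=(I-\bar P+\rho)^{-1}(I-\bar P),\qquad T=(I-P+\rho)^{-1}(I-P)=\LL(\LL+m^2)^{-1}.
\]
Below, $\norm\cdot_2$ is the $L^2$ norm for the uniform probability measure.

\begin{lemma}\label{lem:pop}
One can choose $a,b,k_0$, integers $r>r_0\ge1$ and $m_0\geq 1$ so that $1/2\le p_0\le3/2$ and, whenever $m_0\le m\le\sqrt\theta/h$,
\begin{gather}
cm^{-1-\gamma}\le\norm{\bar T^rf_0}_2\le\norm{\bar T^rf_0}_\infty\le Cm^{-1-\gamma},\label{eq:pop1}\\
2^{-(r-r_0)}\norm{\bar T^{r_0}f_0}_\infty\le\tfrac18\norm{\bar T^rf_0}_2.\label{eq:pop2}
\end{gather}
Moreover, for $0\le i<r$ the function $w=(I-\bar T)\bar T^if_0$ satisfies
\begin{equation}\label{eq:pop3}
\abs{w(x)-w(y)}\le C(h+\norm{x-y}),\qquad\norm{w-\bar Pw}_\infty\le Cmh^2 .
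\end{equation}
\end{lemma}

\begin{proof}
We identify a function with its coefficients in the basis $e_k=e^{\mathrm ikx_1}$ and work in $\ell^1(\ZZ)$, whose norm dominates the supremum norm. Let $\kappa(k)=\EE\cos(k\zeta)$ be the symbol of $G$, and define diagonal operators by
\[
S(k)=\sqrt{1-\kappa(k)},\qquad\Delta(k)=\sqrt{S(k)^2+\rho},\qquad\Omega(k)=S(k)/\Delta(k).
\]
We have $\EE\zeta^2\le Ch^2$, and the density of $\zeta/h$ is bounded below on $[-1/2,1/2]$. Hence
\begin{equation}\label{eq:symbols}
S(k)\asymp\min(1,h|k|),\qquad\Omega(k)\le\min(1,C|k|/m),\qquad\Delta(1)\le C\Delta(k).
\end{equation}

\emph{Step 1: choice of a frequency.} As $h\to0$, the density of $\zeta/h$ converges almost everywhere, under a Gaussian envelope, to a density whose characteristic function we call $\varphi$. For Gaussian weights $\varphi(t)=e^{-t^2/4}$. For geometric weights $\varphi$ is a positive multiple of $t^{-d/2}$ times the Bessel function of order $d/2$, so it takes negative values. In both cases $\varphi$ is analytic and $\sup(1-\varphi)>\theta$. We can therefore fix $t_1>0$ and $b>1$ such that $1-\varphi>\theta$ and $\varphi'\ne0$ on $[t_1,b^2t_1]$. Fix $k_0$ so that consecutive $\xi_k$, $k\geq k_0$, differ by at least $3$. Every interval $[y,b^2y]$ with $y$ large contains some $\xi_k$.

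On some interval $(0,t_0]$ we have $1-\varphi(t)\asymp t^2$ and $\abs{\varphi'(t)}\asymp t$. Let $C_0$ be a large constant. If $b^2C_0mh\le t_0$, pick $\xi=\xi_k\in[C_0m,b^2C_0m]$. Otherwise pick $\xi=\xi_k\in[t_1/h,b^2t_1/h]$. In either case $t=h\xi$ satisfies
\[
t\asymp mh,\qquad1-\varphi(t)\ge(1+c)\rho,\qquad\abs{\varphi'(t)}\ge ct .
\]
Let $m\to\infty$, which forces $h\to0$ and $h/t\to0$. Dominated convergence gives, uniformly,
\begin{gather*}
S(\xi+1)^2=1-\varphi(t)+o(t^2),\\
\kappa(\xi+1)-\kappa(\xi)\kappa(1)=-\EE[\sin(\xi\zeta)\sin\zeta]+O(h^2)=h\varphi'(t)+o(ht).
\end{gather*}
So there is a constant $\alpha>1/2$ such that, for large $m$,
\begin{equation}\label{eq:freq}
\xi\asymp m,\qquad\Omega(\xi+1)^2\ge\alpha,\qquad\abs{\kappa(\xi+1)-\kappa(\xi)\kappa(1)}\ge cmh^2 .
\end{equation}

\emph{Step 2: a factorisation.} Let $W$ be multiplication by $p_0\,Gp_0$ and let $A=W(I-\bar P)$, so that $\bar T=(A+\rho W)^{-1}A$. By the symmetry of $\zeta$, the matrix of $A$ is
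\[
A_{jk}=\sum_{l+l'=j-k}\hat p_0(l)\hat p_0(l')\,\tfrac12\EE\left[e^{\mathrm il'\zeta}(1-e^{-\mathrm ij\zeta})(1-e^{\mathrm ik\zeta})\right].
\]
Put $\beta=|\hat p_0|*|\hat p_0|-\mathbf 1_{\{0\}}$. Since $\frac12\EE|1-e^{\mathrm ik\zeta}|^2=S(k)^2$, the Cauchy--Schwarz inequality gives $A=S(I+E')S$ with $|E'_{jk}|\le\beta(j-k)$. The entries of $W-I$ obey the same bound. As $S(j)S(k)+\rho\le\Delta(j)\Delta(k)$, we get $A+\rho W=\Delta(I+E)\Delta$ with $|E_{jk}|\le\beta(j-k)$. Fix $a_0>0$ such that $\norm\beta_{\ell^1}\le1/2$ for $|a|\le a_0$; this also ensures $|p_0-1|\le1/2$. Then, for every $r\ge1$,
\begin{equation}\label{eq:factor}
\bar T^r=\Delta^{-1}\left[(I+E)^{-1}\Omega(I+E')\Omega\right]^r\Delta .
\end{equation}
The operators $E$ and $E'$ are polynomials in $a$ that vanish at $0$, and the bounds on their entries hold for complex $a$. So the right side of \eqref{eq:factor} is analytic in the disc $|a|<a_0$.

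By \eqref{eq:factor}, $\norm{\Delta\bar T^if_0}_{\ell^1}\le3^iS(1)$ for $i\ge1$. It follows that $\norm{S\bar T^if_0}_{\ell^1}\le C_ih$ for $i\ge0$, and that $\norm{\bar T^if_0}_\infty\le C_i/m$ for $i\ge1$. Now $\abs{e_k(x)-e_k(y)}\le C(1+\norm{x-y}/h)S(k)$ and $w-\bar Pw=\rho\bar T^{i+1}f_0$. This proves \eqref{eq:pop3}.

\emph{Step 3: upper bound.} Fix $r_0$ with $2r_0\ge\gamma+2$ and let $r\ge r_0$. With $\omega(l)=\min(1,(1+|l|)/m)^{\gamma+1}$, summing two geometric series gives $\sum_k\xi_k^{-\gamma}\omega(\xi_k)\le Cm^{-\gamma}$. Since $\omega(l+l')\le C(\omega(l)+\omega(l'))$, we deduce
\[
\sum_l\beta(l)\omega(l)\le C|a|m^{-\gamma}.
\]
Expand \eqref{eq:factor} by Neumann series and apply it to $f_0=(e_1+e_{-1})/2$. The term with no factor $E$ or $E'$ is $\Omega(1)^{2r}f_0$, whose norm is at most $Cm^{-2-\gamma}$.

For $k\ge1$, at most $2^r(k+1)^r$ terms contain exactly $k$ such factors. Each is a sum over paths in $\ZZ$ that start at $\pm1$ and make jumps $l_1,\ldots,l_k$, and these jumps contribute at most $\prod_i\beta(l_i)$. The first factor $\Omega$ is at most $C/m$. The other $2r-1\geq\gamma+1$ are evaluated at points of modulus at most $1+\sum_i|l_i|$, so by \eqref{eq:symbols} their product is at most $(Ck)^{\gamma+1}\sum_i\omega(l_i)$. The factors $\Delta^{-1}$ and $\Delta$ together contribute at most $C$. Therefore
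\begin{equation}\label{eq:paths}
\norm{\bar T^rf_0-\Omega(1)^{2r}f_0}_{\ell^1}\le\frac Cm\sum_{k\ge1}2^r(k+1)^r(Ck)^{\gamma+1}k\,2^{-(k-1)}|a|m^{-\gamma}\le C_r|a|m^{-1-\gamma}.
\end{equation}

\emph{Step 4: lower bound.} Let $\Gamma(a)$ be the coefficient of $e_{\xi+1}$ in $\bar T^rf_0$. By \eqref{eq:paths} and Cauchy's estimates, $\abs{\Gamma(a)-a\Gamma'(0)}\le C_r'|a|^2m^{-1-\gamma}$ for $|a|\le a_0/2$.

Write $p_0=1+a\phi$. At $a=0$ the operator $I-\bar P$ equals $S^2$, and its derivative in $a$ is $v\mapsto G\phi\,Gv-G(\phi v)$. The $(j,k)$ entry of the derivative of a rational function of this operator is the $(j,k)$ entry of the derivative of the operator, times the divided difference of the function at $S(j)^2$ and $S(k)^2$. Since $\xi+2$ is not a frequency of $\phi$, only $e_1$ contributes, and
\[
\Gamma'(0)=\frac{\xi^{-\gamma}}2\,\big(\kappa(\xi)\kappa(1)-\kappa(\xi+1)\big)\,\frac{\Omega(\xi+1)^{2r}-\Omega(1)^{2r}}{S(\xi+1)^2-S(1)^2}.
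\]
By \eqref{eq:symbols} and \eqref{eq:freq}, $\abs{\Gamma'(0)}\ge2c_1\alpha^rm^{-1-\gamma}$ for large $m$, where $c_1>0$ does not depend on $r$.

Because $\alpha>1/2$, we can choose $r>r_0$ with $c_1\alpha^r\ge8\cdot2^{-(r-r_0)}(C_{r_0}+1)$. Next choose $0<a\le a_0/2$ with $C'_ra\le c_1\alpha^r$. Finally choose $m_0$ so large that the preceding estimates hold and $\Omega(1)^{2r_0}\le am^{-1-\gamma}$ for $m\ge m_0$. Then
\[
\norm{\bar T^rf_0}_2\ge\abs{\Gamma(a)}\ge c_1\alpha^ra\,m^{-1-\gamma},\qquad\norm{\bar T^{r_0}f_0}_\infty\le(C_{r_0}+1)a\,m^{-1-\gamma}.
\]
Together with \eqref{eq:paths}, this gives \eqref{eq:pop1} and \eqref{eq:pop2}.
\end{proof}

From now on $p_0$, $r$, $r_0$ and $m_0$ are those of Lemma \ref{lem:pop}.

\begin{lemma}\label{lem:transfer}
If $m_0\le m\le\sqrt\theta/h$ and $Nh^d\ge\ln^4n$, then w.h.p.
\[
\norm{T^if_0-\bar T^if_0}_\nu\le C\,\frac{\delta\ln n}m,\qquad 0\le i\le r .
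\]
\end{lemma}

\begin{proof}
Since $T$ is a contraction of $L^2(\nu)$, by telescoping it suffices to bound $v=\bar Tg-Tg$ for $g=\bar T^if_0$, $i<r$. Let $w=(I-\bar T)g$. Then $v=(I-T)g-w$ and $(I-\bar P+\rho)w=\rho g$, so that
\begin{equation}\label{eq:residual}
(I-P+\rho)v=\psi,\qquad\psi:=Pw-\bar Pw .
\end{equation}
We have $q_x\psi(x)=\sum_yK_h(x,y)(w(y)-\bar Pw(x))$, and the terms with $y\ne x$ are centred given $x$. By \eqref{eq:pop3} and Bernstein's inequality, $\max\abs\psi\le Ch\delta$ w.h.p.

Averages of $\psi$ over cubes are smaller. Choose $L\le C\ln n$ with $\ell_L\asymp1/m$, and let $Q$ be a cube of generation $j\le L$. By antisymmetry,
\[
\sum_{x\in Q}q_x\psi(x)=\sum_{x\in Q,\,y\notin Q}K_h(x,y)(w(y)-w(x))+\sum_{x\in Q,\,y}K_h(x,y)(w-\bar Pw)(x).
\]
The corresponding two integrals against $\mu_0\otimes\mu_0$ add up to zero, by the definition of $\bar P$. We apply Lemma \ref{lem:double} to the first sum divided by $Ch$, with $\chi=\mathbf 1_Qe^{-\dist(\cdot,Q^c)/h}$ and $V\asymp h\ell_j^{d-1}$. We apply it to the second sum divided by $Cmh^2$, with $\chi=\mathbf 1_Q$ and $V\asymp\ell_j^d$. Both uses are justified by \eqref{eq:pop3}. Since $\sum_{x\in Q}q_x\asymp N^2h^d\ell_j^d$, a union bound over the cubes gives, w.h.p.,
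\[
\max\abs{M_j\psi}\le C\delta\,(h^2/\ell_j+mh^2)\le C\delta h^2/\ell_j,\qquad j\le L.
\]
Now decompose
\[
\inner{\psi,v}_\nu=\inner{\psi,v-M_0v}_\nu+\sum_{j<L}\inner{M_j\psi,v-M_{j+1}v}_\nu+\inner{M_L\psi,v}_\nu .
\]
By point 2 of Lemma \ref{lem:graph}, each term but the last is at most $C\delta h\,\Ecal(v)^{1/2}$. The last is at most $C\delta h\sqrt\rho\norm v_\nu$. By \eqref{eq:residual} the left side equals $\Ecal(v)+\rho\norm v_\nu^2$. Hence $\sqrt\rho\norm v_\nu\le C\delta h\ln n$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Fix $(h,J)$ with $h\le c_*$ and $Nh^d\ge m_{h,J}^{2\gamma}\ln^4n$. Consider a deterministic $m\asymp m_{h,J}$ with $m_0\le m\le\sqrt\theta/h$. The error in Lemma \ref{lem:transfer} is then $O(m^{-1-\gamma}\ln^{-1/2}n)$.

Split $f_0=f^\le+f^>$ on $\XX_N$ according to whether $\lambda_j\le m^2$ or $\lambda_j>m^2$. The eigenvalues of $T$ lie in $[0,1/2]$ on the first part and in $(1/2,1)$ on the second. Therefore
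\[
\norm{T^rf_0}_\nu-2^{-(r-r_0)}\norm{T^{r_0}f_0}_\nu\le\norm{f^>}_\nu\le2^{r_0}\norm{T^{r_0}f_0}_\nu .
\]
By \eqref{eq:pop1}, $p_0\ge1/2$ and Hoeffding's inequality, $\norm{\bar T^rf_0}_N\ge\frac12\norm{\bar T^rf_0}_2$ w.h.p. Since $1/4\le N\nu_x\le4$, this gives $\norm{\bar T^rf_0}_\nu\ge\frac14\norm{\bar T^rf_0}_2$. Combining with \eqref{eq:pop1}, \eqref{eq:pop2} and Lemma \ref{lem:transfer}, we obtain w.h.p.
\begin{equation}\label{eq:tail}
\norm{f^>}_\nu\asymp m^{-1-\gamma}.
\end{equation}

For the lower bound take $m=\min(C_1J^{1/d},\sqrt\theta/h)$, with $C_1\ge m_0$ so large that $\lambda_J\le C_1^2J^{2/d}$ in Lemma \ref{lem:graph}. For small $c_*$ we have $m\ge m_0$, and each of the last conditions in the theorem implies $h^2\lambda_J\le\theta$, by points 3 and 4 of that lemma. Thus $\lambda_J\le m^2$. The $L^2(\nu)$ distance from $f_0$ to $V_J^h$ is then at least $\norm{f^>}_\nu$.

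For the upper bound take $m=c\,m_{h,J}$, with $c\le\sqrt\theta$ so small that $m^2<\lambda_{J+1}$. If $m\ge m_0$, the distance is at most $\norm{f^>}_\nu$ and \eqref{eq:tail} applies. Otherwise $m_{h,J}$ is bounded and the claim is trivial.

The norms $\norm\cdot_\nu$ and $\norm\cdot_N$ are equivalent, and a union bound over the at most $n^{2B}$ pairs $(h,J)$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon=c\,\underline\varepsilon_n/\ln n$. For $J\le J_n$ we have $m_{h,J}\le J_n^{1/d}$. By Theorem \ref{thm:approx}, with probability tending to one, no model in the support of $\pi$ with $J\le J_n$ meets the ball $\{\norm{f-f_0}_N\le\epsilon\}$. It remains to bound the posterior mass of this ball given $(h,J)$, uniformly over $h\in\HH_n$ and $J>J_n$.

By Bernstein's inequality, with probability tending to one, for all $h\in\HH_n$ and $x\in\XX_N$,
\[
\max\left(1,\,cN(h\wedge1)^d-C\ln n\right)\le q_x\le C\left(N(h\wedge1)^d+\ln n\right).
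\]
On this event, which depends only on the unordered set $\XX_N$, we have $R^{-1}\le N\nu_x\le R$ with $R=C\ln n$.

Let $U=(u_j(X_i))_{i\le n,j\le J}$ and $\Lambda(x)=\sum_{j\le J}u_j(x)^2$, so that $N^{-1}\sum_x\Lambda(x)\le RJ$. By Hadamard's inequality,
\[
\det\left(I_J+\frac{U^TU}{nR}\right)=\det\left(I_n+\frac{UU^T}{nR}\right)\le\prod_{i\le n}\left(1+\frac{\Lambda(X_i)}{nR}\right).
\]
As in \cite{Ros25}, we use that given the unordered set, the labelled points are a uniform sample without replacement. By Maclaurin's inequality the product has conditional mean at most $(1+J/n)^n\le e^J$. Outside a further event of probability at most $n^{2B}e^{-J_n}$, the determinant is thus at most $e^{2J}$ for all $h\in\HH_n$ and $J>J_n$.

Let $\mathcal B\subset\RR^J$ be the set of coefficient vectors of the $f\in V_J^h$ with $\norm{f-f_0}_N\le\epsilon$, and assume it is not empty. It lies in a Euclidean ball of radius $\sqrt R\,\epsilon\le1$ whose centre has norm at most $1$. So $\mathcal B\subset[-2,2]^J$, and its volume is at most $(2\pi eR\epsilon^2/J)^{J/2}$.

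Let $z^*$ maximise the likelihood $\mathsf L$ over $\mathcal B$. The log-likelihood is quadratic and the cube is symmetric, so
\[
\int_{[-1,1]^J}\frac{\mathsf L(z^*+z)}{\mathsf L(z^*)}\,dz\ge\int_{[-1,1]^J}e^{-(\norm{Uz}^2+nR\norm z^2)/2\sigma^2}dz\ge\frac12\left(\frac{2\pi\sigma^2}{nR}\right)^{J/2}e^{-J}.
\]
The last step uses that a centred Gaussian vector with covariance at most $\sigma^2I_J/n$ leaves the cube with probability at most $2Ne^{-n/2\sigma^2}\le1/2$. Since $\Psi$ is bounded above and below by positive constants on $[-3,3]$,
\[
\Pi[\mathcal B\mid h,J,\Xbb^n]\le2\left(CR\epsilon\sqrt{n/J}\right)^J\le2\cdot2^{-J_n}
\]
when the constant in the definition of $\epsilon$ is small enough.
\end{proof}

\subsection{Proofs of Section \ref{sec:upper}}

We start with two bounds that hold for any point cloud. Let $n_Q$ be the number of points in a cube $Q$ of the grid $h\ZZ^D$. From $n_Qn_{Q'}\le(n_Q^2+n_{Q'}^2)/2$ and from $q_x\ge e^{-D}n_Q$ for $x\in Q$, we get
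\begin{equation}\label{eq:wide}
\sum_{x,y}e^{-\norm{x-y}^2/2h^2}\le C\sum_Qn_Q^2\le C\vol .
\end{equation}
Next, let $x\in\RR^D$ be within distance $h$ of $\XX_N$, so that $q_x\ge e^{-1}$. Splitting the sum at $\norm{x-y}^2=2h^2\ln(eN)$ gives, for each $t\ge0$,
\begin{equation}\label{eq:moment}
\frac1{q_x}\sum_yK_h(x,y)\norm{x-y}^t\le C_t\,h^t\ln^{t/2}(eN).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:jackson}]
Let $\Hbb$ be the RKHS of $K_h$ on $\RR^D$. For $w:\XX_N\to\RR$ put $g_w=\sum_yw(y)K_h(\cdot,y)$. Then $g_w=qPw$ and $\norm{g_w}_\Hbb^2=\vol\cdot\inner{w,Pw}_\nu$.

\emph{Approximation.} Assume $\norm f_{\CC^s}\le1$. Let $f_y$ be the Taylor polynomial of $f$ at $y$, of degree $\lceil s\rceil-1$, and set
\[
g=\sum_yf_y\,K_h(\cdot,y),\qquad v=g/q .
\]
Since $\abs{f_y(x)-f(x)}\le C\norm{x-y}^s$, we have $\abs{v(x)-f(x)}\le Cq_x^{-1}\sum_yK_h(x,y)\norm{x-y}^s$. By Jensen's inequality and \eqref{eq:wide}, and by \eqref{eq:moment},
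\begin{equation}\label{eq:quasi}
\norm{v-f}_\nu\le Ch^s,\qquad\max_{\XX_N}\abs{v-f}\le Ch^s\ln^{s/2}(eN).
\end{equation}
Expanding monomials in Hermite polynomials and using $h\le1$, we can write
\[
f_y(x)K_h(x,y)=\sum_{|\alpha|<s}c_{\alpha,y}\,h^{|\alpha|}\partial_y^\alpha K_h(x,y),\qquad|c_{\alpha,y}|\le C .
\]
The functions $\partial_y^\alpha K_h(\cdot,y)$ belong to $\Hbb$, and their inner products are $\partial_y^\alpha\partial_{y'}^{\alpha'}K_h(y,y')$. These are bounded in absolute value by $Ch^{-|\alpha|-|\alpha'|}e^{-\norm{y-y'}^2/2h^2}$. Hence $\norm g_\Hbb^2\le C\vol$ by \eqref{eq:wide}.

Let $f^*$ be the $L^2(\nu)$ projection of $v$ on $V_J^h$, and let $u=v-f^*$. Then $\inner{u,Pu}_\nu\le\mu\norm u_\nu^2$, and the reproducing property gives
\[
\norm u_\nu^2=\inner{v,u}_\nu=\frac1{\vol}\sum_xg(x)u(x)=\frac{\inner{g,g_u}_\Hbb}{\vol}\le C\sqrt\mu\norm u_\nu .
\]
So $\norm u_\nu\le C\sqrt\mu$. Since $\nu_x\ge N^{-2}$, we also have $\max\abs u\le N\norm u_\nu$. With \eqref{eq:quasi} this proves \eqref{eq:jack2} and \eqref{eq:jackinf}.

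\emph{Dimension.} By scaling assume $h=1$. Let $k\ge1$ be an integer with $J>\NN(1)k^D$. There is a nonzero $w\in V_J^1$ such that all derivatives of $g=g_w$ of order less than $k$ vanish at the centre of every occupied cube. As $P\ge\mu$ on $V_J^1$,
\[
0<\mu\norm g_\Hbb^2\le\vol\cdot\norm{Pw}_\nu^2=\sum_x\frac{g(x)^2}{q_x}\le e^D\sum_{Q\text{ occupied}}\sup_Qg^2 .
\]
Taylor's formula and the Sobolev embedding on unit cubes give
\[
\sum_{Q\text{ occupied}}\sup_Qg^2\le\left(\frac{D^k}{k!}\right)^2\max_{|\alpha|=k}\sum_Q\sup_Q\abs{\partial^\alpha g}^2\le C\left(\frac{D^k}{k!}\right)^2\norm g_{H^{k+D}(\RR^D)}^2 .
\]
Now $\norm g_\Hbb^2$ is a constant multiple of $\int\abs{\hat g(\xi)}^2e^{\norm\xi^2/4}d\xi$, so $\norm g_{H^{k+D}}^2\le C^kk!\,\norm g_\Hbb^2$. It follows that $\mu\le C^k/k!\le C'e^{-k}$. Thus $k\le\ln(C'/\mu)$, which proves \eqref{eq:dim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
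\emph{First statement.} Let $\Pi_h$ be the prior given $h$. The posterior can be computed from the unnormalised prior $\tilde\Pi=\sum_he^{-J_h}\Pi_h$ and the likelihood ratio
\[
\mathsf L(f)=\exp\Big(\sigma^{-2}\sum_{i\le n}(Y_i-f_0(X_i))(f-f_0)(X_i)-\frac n{2\sigma^2}\norm{f-f_0}_n^2\Big).
\]
Take a dyadic $h\asymp n^{-1/(2s+d)}$. Theorem \ref{thm:jackson} with $\mu=N^{-3}$ gives $J_h\ln n\le Cn\varepsilon_n^2$, and a function $f^*\in V^h_{J_h}$ with $\max_{\XX_N}\abs{f^*-f_0}\le C\varepsilon_n$. The coefficients of $f^*$ are bounded by $\norm{f^*}_\nu\le C$. Changing each of them by at most $\varepsilon_n/N^2$ changes $f^*$ by at most $\varepsilon_n$ on $\XX_N$. Hence
\[
\tilde\Pi\left[\norm{f-f_0}_n\le C\varepsilon_n\right]\ge e^{-J_h}(c\varepsilon_n/N^2)^{J_h}\ge e^{-Cn\varepsilon_n^2}.
\]
By Jensen's inequality on this set and Chebyshev's inequality, $\int\mathsf L\,d\tilde\Pi\ge e^{-C_1n\varepsilon_n^2}$ with probability tending to one, for some $C_1$.

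Call $h$ \emph{admissible} if $J_h\le(C_1+1)n\varepsilon_n^2$. Since $\EE_0\mathsf L(f)=1$, the other bandwidths contribute at most $(1+\ln^2n)e^{-(C_1+1)n\varepsilon_n^2}$ to the mean of $\int\mathsf L\,d\tilde\Pi$. Their posterior mass therefore tends to zero in probability.

For admissible $h$, let $\sigma\chi_h$ be the norm of the projection of the noise vector on the restriction of $V^h_{J_h}+\RR f_0$ to the labelled points. Then $\chi_h^2$ is chi-squared with at most $J_h+1$ degrees of freedom. With probability tending to one, $\chi_h^2\le C_2n\varepsilon_n^2$ for all admissible $h$. For $f\in V^h_{J_h}$,
\[
\ln\mathsf L(f)\le\chi_h^2-\frac n{4\sigma^2}\norm{f-f_0}_n^2 .
\]
The claim follows as soon as $M^2>4\sigma^2(C_1+C_2)$.

\emph{Second statement.} Extend $f_0$ to an element of $\CC^s(\RR^D)$, using the nearest point projection and a cutoff. Every subset of $\MM$ satisfies $\NN(h)\le Ch^{-d}$, and the argument above is uniform over such designs. So the posterior concentrates on admissible $h$ and on $\{\norm{f-f_0}_n\le M\varepsilon_n\}$. We show that on a design event of probability tending to one, every such $f$ satisfies the stated bound.

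By Bernstein's inequality we may assume $q_x\le C(Nh^d+\ln n)$ for all $x\in\XX_N$ and all $h$ in the grid. Since
\[
\sum_xq_x^{-1}=\Tr P\le J_h+N\cdot N^{-3},
\]
an admissible $h$ satisfies $h^d\ge c/(n\varepsilon_n^2)$. Put $\ell=(\ln^2n/n)^{1/d}$. For some $c_2>0$ and all large $n$, every admissible $h$ then satisfies
\[
\ell\sqrt{\ln(eN)}/h\le n^{-c_2}.
\]
Fix an integer $k>s$ with $c_2k\ge4B+1$.

Using finitely many smooth charts, cover $\MM$ with bounded overlap by $O(\ell^{-d})$ patches $Q$, each the image of a cube of side $\ell$. Divide each cube into a fixed number of congruent subcubes. By Markov's inequality for polynomials, this number can be chosen so that every polynomial $\wp$ of degree less than $k$ in the chart satisfies $|\wp|\ge\frac12\sup_Q|\wp|$ on at least one subcube. With probability tending to one, every subcube contains $\asymp n\ell^d$ labelled points, and every patch contains at most $CN\ell^d$ points of $\XX_N$. On this event
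\begin{equation}\label{eq:norming}
\sup_Q\wp^2\le\frac C{n\ell^d}\sum_{i\le n,\,X_i\in Q}\wp(X_i)^2,
\end{equation}
and every point of $\MM$ is within distance $C\ell\le h$ of $\XX_N$.

Write $f=Pw=g_w/q$ with $w\in V^h_{J_h}$. Then $\max\abs w\le N\norm w_\nu\le N^4\norm f_\nu$. By \eqref{eq:moment}, for $x\in\MM$ and $|\alpha|\le k$,
\[
\abs{\partial^\alpha g_w(x)}\le C\max\abs w\,\left(\sqrt{\ln(eN)}/h\right)^{|\alpha|}q_x ,
\]
and the same bound with $w\equiv1$ applies to $q$. By the quotient and chain rules, the derivatives of $f$ of order $k$ in the charts are at most $CN^4\norm f_\nu(\sqrt{\ln(eN)}/h)^k$. By the choice of $k$, on each patch $f-f_0$ differs from a polynomial of degree less than $k$ by at most $C(\ell^s+\norm f_\nu/n)$. So \eqref{eq:norming} gives
\begin{equation}\label{eq:local}
\sup_Q(f-f_0)^2\le\frac C{n\ell^d}\sum_{i\le n,\,X_i\in Q}(f-f_0)(X_i)^2+C\left(\ell^{2s}+\frac{\norm f_\nu^2}{n^2}\right).
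\end{equation}
In particular $\norm f_\nu\le\sup_\MM\abs f\le C+C\ell^{-d/2}\norm{f-f_0}_n+C\norm f_\nu/n$, and hence $\norm f_\nu\le C\sqrt n$. Multiplying \eqref{eq:local} by $\ell^d$ and summing over the patches, we obtain
\[
\norm{f-f_0}_N^2+\norm{f-f_0}_{L^2(\mu_0)}^2\le C\left(\norm{f-f_0}_n^2+\ell^{2s}+n^{-1}\right)\le C\varepsilon_n^2 .\qedhere
\]
\end{proof}

\end{document}
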